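# Correcting the Fenchel-Young Estimator: Near-Optimal Decision Error for Inverse Optimization over Arbitrary Feasible Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wu and Mao (2025) bound the decision error in noisy inverse linear optimization by a regularization error plus $4/\lambda$ times the excess Fenchel-Young (FY) risk. Under a well-specification condition, their bound gives the rate $n^{-1/3}$ for ball constraints, and they leave other feasible regions open. We show that, when part of the context has a smooth density, the decision error is weakly convex near the true parameter for every compact convex feasible region. Under quadratic growth of the suboptimality risk, one proximal correction of an FY estimate then satisfies a linear calibration bound without the factor $1/\lambda$. The corrected estimator runs in polynomial time given a forward solver, and it attains decision error $O(\log^4 n/n)$ under noise of finite variance. This rate is minimax optimal in $n$ up to logarithms. In the same model, the uncorrected FY estimator can have error of order $n^{-1/2}$ for all regularization coefficients simultaneously.

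## 1. Introduction

Inverse optimization uses observed decisions to learn the objective that produced them. For example, a retailer may record prices and purchases in order to predict purchases at new prices. The quality of such predictions is measured by the *decision error*, the mean squared distance between predicted and true decisions. This error is difficult to control for linear objectives, because a small change in the costs can move the solution to a distant vertex.

Two approaches are available for noisy data. Aswani et al. (2018) minimize the squared distance to the observed decisions. This targets the decision error directly, but the empirical problem is nonconvex and is solved by enumeration. Li et al. (2025) minimize a convex Fenchel-Young (FY) loss, and their main theorem converts excess FY risk into decision error. The conversion loses a factor $1/\lambda$, where $\lambda$ is the regularization coefficient. It also contains a regularization error that they quantify only for balls, where it yields the rate $n^{-1/3}$.

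In this paper, we improve both the calibration bound and the rate. Our starting point is that the *population* distance risk is convex up to a quadratic term whenever the costs depend on a smoothly distributed part of the context (Theorem 1). The size of that term depends on the feasible region only through its radius and dimension. Centering the quadratic at an FY estimate gives a convex problem, whose solution has decision error linear in the excess FY risk (Theorem 2). Solving this problem from data gives the rate $\widetilde O(1/n)$ for all compact convex regions, including polytopes with exponentially many vertices (Theorem 3).

Our assumptions and those of Li et al. are not nested. We remove their ball constraint, their lower bound on the cost norm and their well-specification condition. We add smoothness of the context and a growth condition. The growth condition is automatic for additive contexts with positive density (Proposition 1). Without smoothness, no estimator is uniformly consistent over general regions (Theorem 5).

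### 1.1. Related Work

**Inverse Optimization.** The closest work is Li et al. (2025), which builds on the FY losses of Blondel et al. (2020). Sakaue et al. (2025) connect these losses with online inverse optimization, and Lin et al. (2026) study FY estimators for a fixed utility perturbation. For exact decisions, Fatemi et al. (2026) prove tight $O(p/n)$ mismatch bounds with $p$ parameters, while Sakaue (2026) and Gupta et al. (2026) obtain optimal online regret. For noisy decisions, Ahmadi et al. (2026) treat repeated observations of one decision, and Chan et al. (2026) prove posterior consistency. We know of no earlier polynomial-time estimator with decision error $\widetilde O(1/n)$ for noisy contextual problems over general regions.

**Discontinuous Regression and Convex Analysis.** With two possible decisions, our model is a change-plane regression. Rates at or near $1/n$ are known there for estimators defined by nonconvex criteria (Mukherjee et al. 2020, Kang et al. 2022). Integration by parts has been used to compare gradients of convex functions by Chazal et al. (2010) and Delalande and Mérigot (2023). We use it to bound the curvature of the decision error in the parameter. Adding a quadratic to a weakly convex function is the usual proximal device (e.g., Davis and Drusvyatskiy 2019).

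**Zeroth-Order Optimization.** Our second stage adapts the method of Lattimore and György (2023), including their idea of keeping the comparator inside a moving ellipsoid. It uses the spherical gradient estimate of Flaxman et al. (2005). Zhan et al. (2025) obtain fast rates for a related method when the noise vanishes near the optimum. We give a complete analysis under the second-moment condition needed here.

## 2. Problem Formulation

### 2.1. Forward and Inverse Optimization

For a parameter $\theta\in\mathbb R^p$ and a context $u$, let
$$x^\star(\theta;u)\in\arg\max_{x\in\mathcal X(u)}h(\theta;u)^\top x$$
be a measurable solution of the forward problem. The region $\mathcal X(u)\subset\mathbb R^d$ is nonempty, compact and convex, and lies in the ball of radius $a>0$ about the origin. A known translation of the region and the observation changes no decision error, so the center is immaterial. Combinatorial problems are included through their convex hulls.

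The cost $h$ is affine in $\theta$, with Jacobian $A(u)$. The true parameter $\theta^\star$ lies in a known compact convex set $\Theta$, and $h(\theta^\star;U)$ is square integrable. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1 (Noisy Decisions).** *The pairs $(U_i,Y_i)$, $i\le n$, are independent copies of $(U,Y)$, where $Y=x^\star(\theta^\star;U)+W$, $\mathbb E[W\mid U]=0$ and $\mathbb E[WW^\top\mid U]\preceq\sigma^2I$.*

**Assumption 2 (Smooth Context).** *The context is $U=(S,Z)$ with $Z\in\mathbb R^d$, the region depends only on $S$, and*
$$h(\theta;s,z)=c(\theta;s)+B(\theta;s)z.$$
*(1) The affine maps $c(\cdot\,;s)$ and $B(\cdot\,;s)$ are $\alpha$-Lipschitz, the latter in Frobenius norm, and the singular values of $B(\theta^\star;s)$ are at least $b>0$.*

*(2) Given $S$, the vector $Z$ has a $C^2$ density $\rho$, and*
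$$\mathbb E\int(1+\|z\|)^2\big(\rho+\|\nabla\rho\|+\|\nabla^2\rho\|\big)\,dz\le\beta .$$

Note that $\beta\ge1$, and that the distribution of $S$ is arbitrary. The basic example is the *additive* model $B\equiv I$, such as utility minus observed prices, with Gaussian or logistic $Z$. Another is a cost equal to an unknown matrix times the context, provided that $d$ smooth covariates have an invertible coefficient block.

Our target is the decision error
$$D(\theta,\theta^\star):=\mathbb E\|x^\star(\theta;U)-x^\star(\theta^\star;U)\|^2 .$$

### 2.2. Loss Functions for Inverse Optimization

**Distance Loss.** Let $L_{\rm DIST}(\theta;u,y)=\|y-x^\star(\theta;u)\|^2$, with risk $R_{\rm DIST}$. Assumption 1 gives $R_{\rm DIST}(\theta)=D(\theta,\theta^\star)+\mathbb E\|W\|^2$.

**Fenchel-Young Loss.** For $\lambda\ge0$, let
$$L_\lambda(\theta;u,y)=\max_{x\in\mathcal X(u)}\Big\{h(\theta;u)^\top x-\tfrac\lambda2\|x\|^2\Big\}-h(\theta;u)^\top y+\tfrac\lambda2\|y\|^2,$$
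with maximizer $x^\star_\lambda(\theta;u)$ and risk $R_\lambda$. This loss is convex in $\theta$, with subgradient $A(u)^\top(x_\lambda^\star(\theta;u)-y)$. The case $\lambda=0$ is the suboptimality loss, whose risk is minimized at $\theta^\star$. The calibration bound of Li et al. (2025, Theorems 1 and 2) has the form
$$D(\theta,\theta^\star)\le2\,\mathbb E\|x^\star_\lambda(\theta;U)-x^\star(\theta;U)\|^2+\frac4\lambda\Big[R_\lambda(\theta)-\inf_\Theta R_\lambda\Big].\tag{1}$$

**Assumption 3 (Growth).** *For some $\mu>0$ and all $\theta\in\Theta$, we have $R_0(\theta)-R_0(\theta^\star)\ge\mu\|\theta-\theta^\star\|^2$.*

A scale-invariant model must first be normalized, for instance by fixing one coefficient. Call $e\ne0$ *irrelevant* if $A(U)e$ is almost surely orthogonal to $\mathcal X(U)-\mathcal X(U)$. Such directions do not affect the optimal solutions and can be projected out.

**Proposition 1 (Automatic Growth).** *Suppose Assumptions 1 and 2 hold with $B\equiv I$ and $\rho>0$ everywhere. If no direction is irrelevant, then Assumption 3 holds.*

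## 3. Inverse Optimization with a Corrected FY Estimator

We first establish weak convexity, then derive the calibration bound, and finally describe the algorithm. Proofs not given in the text appear in Sections EC.1–EC.3. Define
$$K:=\frac{24\,d\,\alpha^2\beta a^2}{b^2},\qquad r_0:=\frac a{\sqrt K},\qquad G^2:=\alpha^2\beta(4a^2+p\sigma^2).$$
Since $d\beta\ge1$, we have $\frac94r_0<b/(2\alpha)$.

### 3.1. Weak Convexity of the Distance Risk

**Theorem 1 (Weak Convexity).** *Under Assumption 2, the function $\theta\mapsto D(\theta,\theta^\star)+K\|\theta\|^2$ is convex on the ball $\|\theta-\theta^\star\|\le b/(2\alpha)$.*

This does not follow from smoothness of the risk. For $\mathcal X=[-1,1]$ and $h=\theta+Z$ with standard normal $Z$, we have $D=4|\Phi(\theta)-\Phi(\theta^\star)|$, where $\Phi$ is the normal distribution function. This risk has a kink at $\theta^\star$. The proof shows that the only part of the curvature that can be unbounded is nonnegative, because the true decision is a monotone function of the cost vector.

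### 3.2. Statistical Property of the Correction

For $\theta_0\in\Theta$, define its *proximal correction* by
$$T(\theta_0)\in\arg\min_{\|\theta-\theta_0\|\le r_0}\ R_{\rm DIST}(\theta)+K\|\theta-\theta_0\|^2.\tag{2}$$

**Theorem 2 (Linear Calibration Bound).** *Suppose Assumptions 1–3 hold, and let $\lambda\ge0$ and $\theta_0\in\Theta$. If the bracket below is at most $\mu r_0^2$, then (2) is a convex problem and*
$$D(T(\theta_0),\theta^\star)\le\frac K\mu\Big[R_\lambda(\theta_0)-\inf_\Theta R_\lambda+\frac{\lambda a^2}2\Big].$$

*Proof.* The regularizer takes values in $[0,\lambda a^2/2]$ on the region. Hence, for $\theta\in\Theta$,
$$R_\lambda(\theta)-R_\lambda(\theta^\star)\ge\mu\|\theta-\theta^\star\|^2-\lambda a^2/2.\tag{3}$$
The bracket is therefore at least $\mu\|\theta_0-\theta^\star\|^2$, so $\theta^\star$ is feasible in (2). The feasible ball lies within distance $2r_0$ of $\theta^\star$, and Theorem 1 makes the objective convex and continuous there. Comparing with $\theta^\star$ gives $D(T(\theta_0),\theta^\star)\le K\|\theta^\star-\theta_0\|^2$. ∎

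In contrast with (1), the coefficient of the excess risk stays bounded as $\lambda\to0$. The correction is needed for this. In the interval example with $\theta^\star=0$, the decision error is of order $|\theta|$, while the excess FY risk is $O(\theta^2)$.

For balls and 0/1 problems, the suboptimality loss can replace the quadratic, and no growth condition is needed. The vertices of a 0/1 polytope all have norm $\sqrt d/2$ after subtracting $(\frac12,\dots,\frac12)$.

**Proposition 2 (Exact Convexity).** *Suppose Assumptions 1 and 2 hold with $B\equiv I$ and $\|\nabla\rho\|\le\Gamma\rho$, and every extreme point of every region has norm $a$. Then $R_{\rm MIX}:=R_{\rm DIST}+2\Gamma aR_0$ is convex on $\mathbb R^p$, and*
$$D(\theta,\theta^\star)\le R_{\rm MIX}(\theta)-\inf R_{\rm MIX}\qquad\text{for all }\theta.$$

### 3.3. Computing the Corrected Estimator

Fix $\delta\in(0,\frac12)$ and split the data into two parts of size $N=\lfloor n/2\rfloor$.

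**FY Stage.** Divide the first part into $J=\lceil8\log(2/\delta)\rceil$ groups of size $\lfloor N/J\rfloor$. On each group, run one pass of stochastic subgradient descent on $L_\lambda$, with projection onto $\Theta$ and step size $1/(\mu(t+1))$ at step $t\ge1$. Let $\theta_0$ be the output that is the center of the smallest ball containing more than half of the $J$ outputs.

**Correction Stage.** Individual distance losses are not convex and may be piecewise constant, so we use only their values. Run Algorithm 1 on the second part, with
$$\ell_t(\theta)=L_{\rm DIST}(\theta;U_t,Y_t)+K\|\theta-\theta_0\|^2,\qquad r=r_0,\qquad\nu=16(a^2+\sigma^2),\tag{4}$$
and with $\varepsilon$ as in Theorem 3.

> **Algorithm 1 (Minimizing a Convex Risk from Loss Values)**
>
> **Input:** $\theta_0,r,\nu,\varepsilon,\delta$ and losses $\ell_1,\dots,\ell_N$.
>
> Set $\iota=2\log(N/\delta)$, $\ \Lambda=32\sqrt{p\iota^3}$, $\ \omega=1/(32\iota^2)$, $\ \eta=\Lambda^2/(48N\varepsilon)$ and $\tau=512\Lambda p\nu$. Start from $m_1=\theta_0$ and $M_1=rI$. For $t=1,\dots,N$:
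>
> 1. Let $q_t^2=\|m_t-\theta_0\|^2+\|M_t\|_F^2$. Call the round *active* if $2q_t^2\le r^2$. Otherwise replace $\ell_t(\theta)$ by $\nu\big(\|\theta-\theta_0\|^2-r^2/(4p)\big)_+/(2q_t^2)$.
> 2. Independently draw $\zeta_k$ uniformly on the unit sphere and $\xi_k$ uniformly in the unit ball, for $k\le p^2$. With $\Delta(y)=\ell_t(m_t+M_ty)-\ell_t(m_t)$, compute
> $$\hat g=\frac1{p^2}\sum_kp\Delta(\zeta_k)\zeta_k,\qquad\hat H=\frac1{p^2}\sum_k\big[p\Delta(\zeta_k)\zeta_k\zeta_k^\top-\Delta(\xi_k)I\big].$$
> 3. If $\|\hat g\|+\sqrt p\,\|\hat H\|\le\tau$, set $m_{t+1}=m_t-\eta M_t\hat g$ and $M_{t+1}=M_t(I+\eta\omega\hat H)^{-1}$. Otherwise leave both unchanged.
>
> **Output:** the average $\hat\theta$ of $m_t$ over active rounds, or $\theta_0$ if there are none.

The two stages use $O(np^2)$ forward solves, $O(n)$ projections onto $\Theta$ and polynomially many arithmetic operations. For $\lambda>0$, the first stage solves the regularized forward problem.

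## 4. Theoretical Analysis

### 4.1. Decision Error

We analyze the two stages separately. The first lemma combines the standard analysis of stochastic approximation (Nemirovski et al. 2009) with a standard confidence-boosting rule (see Hsu and Sabato 2016).

**Lemma 1 (FY Stage).** *Suppose Assumptions 1–3 hold and $N\ge J$. With probability at least $1-\delta/2$,*
$$\|\theta_0-\theta^\star\|^2\le36\Big(\frac{G^2J}{\mu^2N}+\frac{\lambda a^2}{2\mu}\Big).$$

**Lemma 2 (Correction Stage).** *Let $F$ be convex with values in $[0,\nu]$ on the ball $\|\theta-\theta_0\|\le2r$. Let the losses be independent copies of $\ell$, where for all $\theta,\theta'$ in this ball,*
$$\mathbb E[\ell(\theta)-\ell(\theta')]=F(\theta)-F(\theta'),\qquad\mathbb E\big[(\ell(\theta)-\ell(\theta'))^2\big]\le\nu\,[F(\theta)+F(\theta')].\tag{5}$$
*Suppose that $\|\theta^\star-\theta_0\|\le r/(4\sqrt p)$, that $F(\theta^\star)\le\varepsilon$, and that*
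$$2^{22}\nu p^2\iota^4/N\le\varepsilon\le\nu/(384p).\tag{6}$$
*Then Algorithm 1 satisfies $F(\hat\theta)\le96\varepsilon$ with probability at least $1-\delta/2$.*

Combining the lemmas with Theorem 1 gives our main result.

**Theorem 3 (Decision Error Bound).** *Suppose Assumptions 1–3 hold. For $\lambda\ge0$, set*
$$\varepsilon=\frac{2^{26}(a^2+\sigma^2)p^2\iota^4}N+36K\Big(\frac{G^2J}{\mu^2N}+\frac{\lambda a^2}{2\mu}\Big).$$
*If $\varepsilon\le a^2/(24p)$, then $D(\hat\theta,\theta^\star)\le96\varepsilon$ with probability at least $1-\delta$.*

Thus any $\lambda\in[0,1/n]$ gives decision error $O(\log^4(n/\delta)/n)$. The bound involves no vertex count, curvature or condition number of the region. Tuning requires only upper bounds on $a,\sigma,\alpha,\beta,1/b$ and $1/\mu$. Replacing each by $\log n$ preserves the rate $\widetilde O(1/n)$ on every fixed instance. We have not optimized the numerical constants.

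Proposition 2 also gives a rate that does not depend on $\mu$.

**Theorem 4 (Decision Error without Growth).** *Under the conditions of Proposition 2, let $d_\Theta>0$ bound the diameter of $\Theta$, and let $\iota=2\log(n/\delta)$. Suppose $n\ge2^{31}p^3\iota^4$. Then one run of Algorithm 1, with the inputs given in Section EC.3.4, satisfies*
$$D(\hat\theta,\theta^\star)\le C\Big(\frac{\Gamma aGd_\Theta\,p\,\iota^2}{\sqrt n}+\frac{(a^2+\sigma^2)p^2\iota^4}n\Big)$$
*with probability at least $1-\delta$, where $C$ is an absolute constant.*

### 4.2. Decision Regret and Parameter Error

Let $\operatorname{Reg}(\theta,\theta^\star)=\mathbb E[h(\theta^\star;U)^\top(x^\star(\theta^\star;U)-x^\star(\theta;U))]$.

**Corollary 1.** *Under the conditions of Theorem 3, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^\star\|\le11\sqrt{\varepsilon/K},\qquad\operatorname{Reg}(\hat\theta,\theta^\star)\le\frac{22\,b\,\varepsilon}{a\sqrt d}.$$

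### 4.3. Lower Bounds

In the *interval model*, $\mathcal X=[-1,1]$, $\Theta=[-1,1]^p$ and $h=\theta_S+Z$. Here $S$ is uniform on $\{1,\dots,p\}$, the variables $Z$ and $W$ are standard normal, and all three are independent. By Proposition 1, this model satisfies Assumptions 1–3.

**Theorem 5 (Lower Bounds).**

1. ***Minimax rate.*** *In the interval model with $n\ge p$, every estimator has $\sup_{\theta^\star}\mathbb E D(\hat\theta,\theta^\star)\ge p/(4n)$.*
2. ***Uncorrected FY estimator.*** *In the interval model with $p=1$ and $\theta^\star=0$, the following holds with probability at least $\Phi(-5)/2$. For every $\lambda\ge0$, every minimizer of the empirical FY risk over $\Theta$ has decision error at least $n^{-1/2}$.*
3. ***Need for smoothness.*** *For every $n$, there is a model satisfying Assumptions 1 and 3, with $p=1$, $d=3$, $a=\frac32$, $\sigma=1$, $\mu=\frac12$ and unique forward solutions, in which every estimator has $\sup_{\theta^\star}\mathbb P\big(D(\hat\theta,\theta^\star)\ge\frac18\big)\ge\frac12$.*

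The interval is a one-dimensional ball. Part 2 therefore shows that, even over ball constraints, neither a sharper analysis nor a data-driven choice of $\lambda$ gives the empirical FY minimizer the rate of Theorem 3.

## 5. Conclusion

Under smooth contexts, the distance risk of inverse linear optimization is weakly convex for every compact convex region. An FY estimate supplies the center needed to make it convex. This gives a linear calibration bound and a polynomial-time estimator whose decision error is optimal in $n$ up to logarithms. We do not determine the optimal dependence on the dimensions. Densities with jumps, including the uniform contexts in the experiments of Li et al. (2025), also remain outside our analysis.

## EC.1. Supplementary for Section 2

Throughout the proofs, $f(y)=\max_{x\in\mathcal X(s)}y^\top x$ is the support function of the region. It is convex and $a$-Lipschitz. At almost every $y$ it is differentiable, and $\nabla f(y)$ is then the unique maximizer. Assumption 2 gives $\|A(u)\|\le\alpha(1+\|z\|)$, so $\mathbb E\|A(U)\|^2\le\alpha^2\beta$.

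*Proof of Proposition 1.* Here $A$ depends only on $S$, and
$$\nabla R_0(\theta)=\mathbb E\Big[A^\top\!\int\nabla f(y)\,\rho(y-c(\theta;S))\,dy\Big]-\mathbb E[A^\top Y].$$
This gradient vanishes at $\theta^\star$. It is continuously differentiable because $\nabla f$ is bounded and $\mathbb E\int\|\nabla\rho\|<\infty$. For $e\ne0$ and $w=Ae$,
$$e^\top\nabla^2R_0(\theta)e=-\mathbb E\int\big(w^\top\nabla f(c+z)\big)\big(w^\top\nabla\rho(z)\big)\,dz.$$
Along almost every line in direction $w$, the function $w^\top\nabla f$ is nondecreasing, with total increase $\max_{x,x'\in\mathcal X(S)}w^\top(x-x')$. Integration by parts on the line gives the Stieltjes integral of $\rho>0$ against this function. That integral is positive whenever the increase is positive, which happens with positive probability. Hence $\nabla^2R_0$ is positive definite everywhere. By compactness it is at least $2\mu I$ on $\Theta$ for some $\mu>0$, and Taylor's theorem completes the proof. ∎

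## EC.2. Supplementary for Section 3

### EC.2.1. Proof of Theorem 1

Condition on $S=s$. Let $\beta_s$ be the integral in Assumption 2, which is finite almost surely. Write $h=h(\theta;s,z)$ and $B=B(\theta;s)$, and let $h_\star,B_\star$ be their values at $\theta^\star$. On the stated ball $\|B-B_\star\|\le b/2$, so
$$\|B^{-1}\|\le2/b,\qquad\|B_\star B^{-1}-I\|\le1.\tag{7}$$
In particular $h$ has a density, and the conditional decision error is $\int\|\nabla f(h)-\nabla f(h_\star)\|^2\rho\,dz$.

**Step 1: Smoothing.** Convolve $f$ with a nonnegative mollifier. The result is smooth and convex, its gradient has norm at most $a$, and its higher derivatives are bounded. As the mollifier shrinks, the gradients converge almost everywhere, so the conditional decision errors converge by dominated convergence. Pointwise limits preserve convexity. We may therefore assume that $f$ is such a mollification, provided our constants do not depend on the mollifier. Each integration by parts below pairs a bounded smooth function having bounded derivatives with a function in $W^{1,1}(\mathbb R^d)$, so there are no boundary terms.

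Let primes and dots denote derivatives along a unit direction in $\theta$. Put $w(z)=\dot h=\dot c+\dot Bz$ and $\kappa=2\alpha/b$. Then $\ddot h=0$, $\|w\|\le\alpha(1+\|z\|)$ and $\|\dot B\|_F\le\alpha$. Up to a constant, the conditional decision error is $Q_1+Q_2$, where
$$Q_1=\int\|\nabla f(h)\|^2\rho,\qquad Q_2=-2\int\nabla f(h)^\top\nabla f(h_\star)\,\rho .$$

**Step 2: The square term.** Let $q=B^{-1}w$. Its Jacobian $P=B^{-1}\dot B$ is constant in $z$, with $\|P\|_F\le\kappa$, and $\|q\|\le\kappa(1+\|z\|)$. Since $h$ is affine in $z$,
$$Q_1''=\int q^\top\nabla_z^2\big[\|\nabla f(h)\|^2\big]q\;\rho=\int\|\nabla f(h)\|^2\sum_{i,j}\partial_i\partial_j(q_iq_j\rho).$$
The sum equals
$$q^\top\nabla^2\rho\,q+2\big(Pq+(\operatorname{tr}P)q\big)^\top\nabla\rho+\big(\operatorname{tr}(P^2)+(\operatorname{tr}P)^2\big)\rho .$$
Using $|\operatorname{tr}P|\le\sqrt d\,\kappa$ and $|\operatorname{tr}(P^2)|\le\kappa^2$, we obtain $|Q_1''|\le4d\kappa^2a^2\beta_s$.

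**Step 3: The cross term.** Let $H=\nabla^2f(h)$, $H_\star=\nabla^2f(h_\star)$ and $y=B^{-1}\nabla f(h_\star)$. Both Hessians are positive semidefinite, and $\|y\|\le2a/b$. The chain rule gives
$$\sum_k\partial_{ijk}f(h)\,\partial_kf(h_\star)=y^\top\nabla_zH_{ij}.$$
Differentiating $Q_2$ twice and integrating by parts once therefore yields
$$\begin{aligned}Q_2''&=2\int\sum_{i,j}H_{ij}\operatorname{div}(w_iw_j\rho\,y)\\&=2\int(w^\top Hw)(\operatorname{div}y)\rho+2\int\big[(w^\top Hw)\,y^\top\nabla\rho+2\rho\,w^\top H\dot By\big].\end{aligned}\tag{8}$$
Now $\operatorname{div}y=\operatorname{tr}(H_\star B_\star B^{-1})$. By (7), the symmetric part of $B_\star B^{-1}$ is positive semidefinite. Thus $\operatorname{div}y\ge0$, and the first integral on the second line of (8) is nonnegative.

Let $\psi=(1+\|z\|)^2(\|\nabla\rho\|+2\rho)$. Since $\|H\|\le\operatorname{tr}H$, the remaining terms give
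$$Q_2''\ge-\frac{4\alpha^2a}b\int\psi\operatorname{tr}H .$$
The function $\psi$ is locally Lipschitz and integrable, with $\int\|\nabla\psi\|\le4\beta_s$. Also $\operatorname{tr}H=\operatorname{div}_z(B^{-1}\nabla f(h))$. Hence
$$\int\psi\operatorname{tr}H=-\int\nabla\psi^\top B^{-1}\nabla f(h)\le\frac{8a\beta_s}b,$$
and so $Q_2''\ge-8\kappa^2a^2\beta_s$.

**Step 4: Conclusion.** We have shown that
$$(Q_1+Q_2)''\ge-12d\kappa^2a^2\beta_s=-2K\beta_s/\beta.$$
The conditional decision error plus $K(\beta_s/\beta)\|\theta\|^2$ is therefore convex. Taking the expectation over $S$ and using $\mathbb E\beta_S\le\beta$ proves the theorem. ∎

### EC.2.2. Proof of Proposition 2

With $B\equiv I$, identity (8) holds for all $\theta$, and $\dot B=0$. For mollified $f$, it gives
$$Q_2''\ge-2\Gamma a\int(w^\top Hw)\rho=-2\Gamma a\Big(\int f(h)\rho\Big)''.$$
Thus $Q_2+2\Gamma a\int f(h)\rho$ is convex, and it remains so in the limit. For the original $f$, the unique maximizer is an extreme point, so $Q_1=a^2$. Since $R_0(\theta)-\mathbb Ef(h)$ is affine, $R_{\rm MIX}$ is convex. Both of its summands are minimized at $\theta^\star$, which gives the inequality. ∎

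## EC.3. Supplementary for Section 4

### EC.3.1. Proof of Lemma 1

The stochastic subgradients have second moment at most $\mathbb E[4a^2\|A\|^2+\sigma^2\|A\|_F^2]\le G^2$. For one run, put $e_t=\mathbb E\|\theta_t-\theta^\star\|^2-\lambda a^2/(2\mu)$. Nonexpansiveness of the projection, convexity and (3) give
$$e_{t+1}\le\frac{t-1}{t+1}\,e_t+\frac{G^2}{\mu^2(t+1)^2}.$$
By induction, $e_t\le G^2/(\mu^2t)$ for $t\ge2$. Each output therefore has mean squared error at most $\bar e:=G^2J/(\mu^2N)+\lambda a^2/(2\mu)$.

Call an output good if it is within $2\sqrt{\bar e}$ of $\theta^\star$. Each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-J/8}\ge1-\delta/2$. The selected ball then has radius at most $4\sqrt{\bar e}$ and contains a good output. Hence $\|\theta_0-\theta^\star\|\le6\sqrt{\bar e}$. ∎

### EC.3.2. Proof of Lemma 2

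We have $\iota\ge1$. The parameter choices and (6) give
$$N\ge2^{30}p^3\iota^4\ge16\Lambda,\qquad\omega\Lambda=\sqrt{p/\iota},\qquad\eta p\nu\iota\le2^{-17},\qquad\eta\tau\le\Lambda/(256\iota).\tag{9}$$

**Step 1: Comparators.** Let $F_t=F$ in active rounds, and let $F_t$ be the replacement loss otherwise. The ellipsoid $\{m_t+M_ty:\|y\|\le1\}$ lies within $\sqrt2q_t$ of $\theta_0$. In both kinds of round, $F_t$ therefore takes values in $[0,\nu]$ on the ellipsoid, and (5) holds there with $F_t$ in place of $F$.

Let $\vartheta_0=\theta^\star$ and $\vartheta_j=\theta^\star+r\mathbf e_j/(4N)$ for $j=1,\dots,p$, where $\mathbf e_j$ is a coordinate vector. These points lie within $r/(2\sqrt p)$ of $\theta_0$, so every replacement loss vanishes at them. Convexity on the segment from $\theta^\star$ to $\theta^\star+r\mathbf e_j$ gives $F(\vartheta_j)\le\varepsilon+\nu/(4N)$. For all $j,t$ and almost every $\theta$ in the ellipsoid, we then have
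$$F_t(\vartheta_j)\le2\varepsilon,\qquad|\nabla F_t(\theta)^\top(\vartheta_j-m_t)|\le3\nu.\tag{10}$$
For the second bound in active rounds, use $\|\nabla F\|\le\nu/r$ and $\|\vartheta_j-m_t\|\le2r$. In the other rounds, use $\|\nabla F_t\|\le\sqrt2\nu/q_t$ and $\|\vartheta_j-m_t\|\le(1+1/\sqrt2)q_t$.

**Step 2: Moments of the estimates.** Condition on the past and drop the index $t$. Let $\varphi(y)=F_t(m+My)$ and $\bar\varphi=\mathbb E\varphi(\zeta)$. Convexity gives $\varphi(0)\le\mathbb E\varphi(\xi)\le\bar\varphi$. By the divergence theorem,
$$g:=\mathbb E\hat g=\mathbb E\nabla\varphi(\xi),\qquad H:=\mathbb E\hat H=\mathbb E[\nabla\varphi(\xi)\xi^\top],\qquad\operatorname{tr}H=p\big(\bar\varphi-\mathbb E\varphi(\xi)\big).\tag{11}$$
By (5), both $\mathbb E\Delta(\zeta)^2$ and $\mathbb E\Delta(\xi)^2$ are at most $2\nu\bar\varphi$.

Condition also on the loss, and let $\varsigma^2=\mathbb E_\zeta\Delta(\zeta)^2$. A unit vector $e$ satisfies $\mathbb E(e^\top\zeta)^2=1/p$ and $\mathbb E(e^\top\zeta)^4\le3/p^2$. The Cauchy-Schwarz inequality thus gives
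$$\|\mathbb E_\zeta[p\Delta(\zeta)\zeta]\|\le\sqrt p\,\varsigma,\qquad\|\mathbb E_\zeta[p\Delta(\zeta)\zeta\zeta^\top]\|\le\sqrt3\,\varsigma.$$
An average of $p^2$ independent copies of either quantity has mean squared deviation at most $\varsigma^2$, in Euclidean or Frobenius norm. Averaging over the loss, we get
$$\mathbb E\|\hat g\|^2\le2(p+1)\nu\bar\varphi,\qquad\mathbb E\|\hat H\|^2\le2(\sqrt3+2)^2\nu\bar\varphi.$$
For $w:=\|\hat g\|+\sqrt p\,\|\hat H\|$, Minkowski's inequality yields
$$\mathbb Ew^2\le64p\nu\bar\varphi.\tag{12}$$

**Step 3: A drift inequality.** Fix $j$, let $v=M^{-1}(\vartheta_j-m)$, and suppose $\|v\|\le\Lambda$. We claim that
$$g^\top v+\omega v^\top Hv-4\operatorname{tr}H\le3\varepsilon-\bar\varphi.\tag{13}$$
Let $\pi(\xi)=\varphi(0)-\varphi(\xi)+\nabla\varphi(\xi)^\top\xi$, which is nonnegative by convexity. Its mean is $\varphi(0)-\mathbb E\varphi(\xi)+\operatorname{tr}H$, and so lies in $[0,\operatorname{tr}H]$. Together with (11), this gives $\bar\varphi\le\varphi(0)+2\operatorname{tr}H$.

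Convexity also gives $\nabla\varphi(\xi)^\top v\le\varphi(v)-\varphi(0)+\pi(\xi)$. Let $\chi$ be $\omega v^\top\xi$ clipped to $[-1,1]$, so that $\mathbb E\chi=0$. Multiplying by $1+\chi\in[0,2]$ and averaging, we obtain
$$\mathbb E[(1+\chi)\nabla\varphi(\xi)^\top v]\le2\varepsilon-\varphi(0)+2\operatorname{tr}H\le2\varepsilon-\bar\varphi+4\operatorname{tr}H.$$
For a unit vector $e$, the even moments of $e^\top\xi$ are at most those of a centered normal variable with variance $1/p$. Thus $\mathbb P(|e^\top\xi|>x)\le2e^{-px^2/2}$, and clipping occurs with probability at most $2e^{-\iota/2}\le1/N$. By (9) and (10), removing the clipping changes the left side by at most $3\nu\sqrt p/N\le\varepsilon$. Without clipping, the left side equals $g^\top v+\omega v^\top Hv$. This proves (13).

**Step 4: The potential.** Define
$$\Psi_j=\tfrac12\|v\|^2+\frac4\omega\log\det(M/r).$$
Let $\mathbb I$ be the indicator of $w\le\tau$. Put $u=\eta\hat g\,\mathbb I$, $P=\eta\omega\hat H\,\mathbb I$ and $\kappa=\eta w\,\mathbb I$. By (9),
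$$\|u\|\le\kappa\le\Lambda/(256\iota),\qquad\|P\|\le\kappa/\Lambda,\qquad\|P\|_F\le\omega\kappa.$$
In particular $I+P$ is positive definite, so the update is well defined. The next value of $v$ is $v^+=(I+P)(v+u)$, and $\|v^+-v\|\le\frac52\kappa$. Therefore
$$\tfrac12\|v^+\|^2-\tfrac12\|v\|^2=v^\top u+v^\top Pv+v^\top Pu+\tfrac12\|v^+-v\|^2\le v^\top u+v^\top Pv+5\kappa^2 .$$
Also $-\log\det(I+P)\le-\operatorname{tr}P+\|P\|_F^2$, because $\|P\|\le\frac12$. The increase of $\Psi_j$ is thus at most
$$X:=\eta\big(\hat g^\top v+\omega v^\top\hat Hv-4\operatorname{tr}\hat H\big)\mathbb I+6\kappa^2 .$$
The expression in parentheses has absolute value at most $2\Lambda w$, so $|X|\le5\Lambda\kappa$. Dropping $\mathbb I$ changes the mean of the first term by at most $2\eta\Lambda\,\mathbb Ew^2/\tau\le\eta\bar\varphi/4$.

Set $\gamma=16\iota/\Lambda^2$, so that $\gamma|X|\le1$. By (9), (12) and (13),
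$$\mathbb EX+\gamma\mathbb EX^2\le\eta(3\varepsilon-\bar\varphi)+\frac{\eta\bar\varphi}4+64(6+400\iota)\eta^2p\nu\bar\varphi\le\eta\Big(3\varepsilon-\frac{\bar\varphi}2\Big).$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that
$$\mathbb E\exp\big(\gamma(X+\eta\bar\varphi/2-3\eta\varepsilon)\big)\le1.\tag{14}$$

**Step 5: Conclusion.** Write $v_{j,t}=M_t^{-1}(\vartheta_j-m_t)$. Call round $t$ *stable* if $\|v_{j,i}\|\le\Lambda$ for all $j$ and all $i\le t$. Stability is determined by the past. Round 1 is stable, with $\Psi_{j,1}\le\frac12$.

For each $j$, the product over stable rounds of the exponentials in (14) is a nonnegative supermartingale. Apply its maximal inequality and take a union bound over $j$. With probability at least $1-(p+1)e^{-\iota}\ge1-\delta/2$, every $j$ and every stable $t$ satisfy
$$\Psi_{j,t+1}+\frac\eta2\sum_{i\le t}\bar\varphi_i\le\frac12+3\eta N\varepsilon+\frac\iota\gamma=\frac12+\frac{\Lambda^2}8.\tag{15}$$

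Work on this event, and let $t$ be stable. Step 4 gives $\|v_{j,t+1}\|\le2\Lambda$ for all $j$. Column $j$ of $rM_{t+1}^{-1}$ equals $4N(v_{j,t+1}-v_{0,t+1})$, so its norm is at most $16N\Lambda\le e^\iota$. Hadamard's inequality gives $\log\det(M_{t+1}/r)\ge-p\iota$. Since $4p\iota/\omega=\Lambda^2/8$, inequality (15) implies
$$\tfrac12\|v_{j,t+1}\|^2+\frac\eta2\sum_{i\le t}\bar\varphi_i\le\frac12+\frac{\Lambda^2}4\le\frac{\Lambda^2}2.$$
By induction all rounds are stable, and $\sum_t\bar\varphi_t\le\Lambda^2/\eta=48N\varepsilon$.

In an inactive round, $\mathbb E\|m_t+M_t\zeta-\theta_0\|^2\ge q_t^2/p$ and $r^2<2q_t^2$, so $\bar\varphi_t\ge\nu/(4p)$. There are therefore at most $192pN\varepsilon/\nu\le N/2$ inactive rounds. In active rounds $F(m_t)\le\bar\varphi_t$. Jensen's inequality now gives $F(\hat\theta)\le96\varepsilon$. ∎

### EC.3.3. Proofs of Theorem 3 and Corollary 1

The choice of $\varepsilon$ and its assumed upper bound imply (6), and hence $N\ge J$. By Lemma 1, $K\|\theta_0-\theta^\star\|^2\le\varepsilon$ with probability at least $1-\delta/2$. Condition on such a $\theta_0$, and let
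$$F(\theta)=D(\theta,\theta^\star)+K\|\theta-\theta_0\|^2.$$
Then $F(\theta^\star)\le\varepsilon$ and $\|\theta_0-\theta^\star\|\le r_0/(4\sqrt p)$. The ball of radius $2r_0$ about $\theta_0$ lies within $\frac94r_0$ of $\theta^\star$. On this ball, $F$ is convex by Theorem 1, and $0\le F\le8a^2\le\nu$.

It remains to verify (5). Let $y=x^\star(\theta;U)-x^\star(\theta^\star;U)$, and define $y'$ likewise for $\theta'$. The distance losses differ by $\|y\|^2-\|y'\|^2-2W^\top(y-y')$. This difference has the required mean. Since $\|y\|,\|y'\|\le2a$, its second moment is at most
$$(4a^2+8\sigma^2)\,[D(\theta,\theta^\star)+D(\theta',\theta^\star)].\tag{16}$$
The two penalties lie in $[0,4a^2]$, so their squared difference is at most $4a^2$ times their sum. Thus (5) holds with $\nu=16(a^2+\sigma^2)$. Lemma 2 gives $D(\hat\theta,\theta^\star)\le F(\hat\theta)\le96\varepsilon$, and a union bound proves Theorem 3.

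On the same event, $\|\hat\theta-\theta^\star\|\le(\sqrt{96}+1)\sqrt{\varepsilon/K}$. Optimality of $x^\star(\hat\theta;U)$ and the Cauchy-Schwarz inequality give
$$\begin{aligned}\operatorname{Reg}(\hat\theta,\theta^\star)&\le\mathbb E\big[(A(U)(\theta^\star-\hat\theta))^\top(x^\star(\theta^\star;U)-x^\star(\hat\theta;U))\big]\\&\le\alpha\sqrt\beta\,\|\hat\theta-\theta^\star\|\sqrt{96\varepsilon}\le\frac{22b\varepsilon}{a\sqrt d}.\end{aligned}$$
This proves Corollary 1. ∎

### EC.3.4. Proof of Theorem 4

Choose any $\theta_0\in\Theta$, and set $N=n$ and
$$r=4\sqrt p\,d_\Theta,\qquad k=\frac{\Gamma aGp\iota^2}{d_\Theta\sqrt n},\qquad\nu=24\Big(a^2+\sigma^2+kr^2+\frac{(\Gamma aG)^2}k\Big),\qquad\varepsilon=\frac{2^{22}\nu p^2\iota^4}n.$$
Use the loss $\ell=L_{\rm DIST}+2\Gamma aL_0+k\|\theta-\theta_0\|^2$. By Proposition 2, the function
$$F(\theta)=R_{\rm MIX}(\theta)-R_{\rm MIX}(\theta^\star)+k\|\theta-\theta_0\|^2$$
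is convex and is at least $D(\theta,\theta^\star)+k\|\theta-\theta_0\|^2$. Since $f$ is $a$-Lipschitz,
$$\mathbb E\big[(L_0(\theta)-L_0(\theta'))^2\big]\le G^2\|\theta-\theta'\|^2\le\frac{2G^2}k[F(\theta)+F(\theta')].$$
This bound, (16) and the bound $4kr^2$ on the penalty give (5). On the ball of radius $2r$, we also have $F\le4a^2+6\Gamma aGr+4kr^2\le\nu$.

Finally, $F(\theta^\star)\le kd_\Theta^2=(\Gamma aG)^2p^2\iota^4/(kn)\le\varepsilon$. The sample size condition implies both (6) and $kr^2p^2\iota^4/n\le kd_\Theta^2$. Lemma 2 gives the stated bound. ∎

### EC.3.5. Proof of Theorem 5

With standard normal noise, the Kullback-Leibler divergence between the sample laws at $\theta$ and $\theta'$ is $nD(\theta,\theta')/2$. Parts 1 and 3 use the methods of Assouad and Fano (see Yu 1997).

**Part 1.** In the interval model,
$$D(\theta,\theta')=\frac4p\sum_j|\Phi(\theta_j)-\Phi(\theta'_j)|.$$
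Choose $t\in(0,1)$ with $4(\Phi(t)-\frac12)=p/n$, and draw $\theta^\star$ uniformly from $\{0,t\}^p$. Parameters differing in one coordinate have $D=1/n$. By Pinsker's inequality, their sample laws have total variation distance at most $\frac12$. For any estimate, that coordinate's losses under the two parameters sum to at least $1/n$. Each coordinate therefore contributes at least $1/(4n)$ to the Bayes risk.

**Part 2.** The regularized decision at cost $h$ is the average of $\operatorname{sign}(h-s)$ over $s$ uniform on $[-\lambda,\lambda]$. At $t=n^{-1/2}$, the derivative of the empirical FY risk is almost surely
$$\frac1n\sum_i\big[\mathbb E_s\operatorname{sign}(t+Z_i-s)-\operatorname{sign}Z_i\big]-\frac1n\sum_iW_i.\tag{17}$$
Each bracket has mean $\mathbb E_s[2\Phi(t-s)-1]\le t$.

The empirical distribution function of the $Z_i$ is uniformly within $x$ of $\Phi$ with probability at least $1-2e^{-2nx^2}$ (Massart 1990). Take $x=t$. With probability at least $\frac12$, the first average in (17) is then at most $5t$ for all $\lambda$ simultaneously. Independently, the second average exceeds $5t$ with probability $\Phi(-5)$.

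On both events (17) is negative, so by convexity every minimizer is at least $t$. Its decision error is at least $4(\Phi(t)-\frac12)\ge t$.

**Part 3.** The construction hides rapid oscillation in a convex set, in the spirit of Tian and Royset (2025). Let $\Theta=[0,1]$, $h(\theta;u)=(\theta,1,0)$ and
$$\mathcal X(u)=\operatorname{conv}\big\{(t,\,-t^2/2,\,\cos(u_1t+u_2)):t\in[0,1]\big\}.$$
The unique solution is the point with $t=\theta$, and $R_0(\theta)-R_0(\theta^\star)=(\theta-\theta^\star)^2/2$.

Let $k=\lceil e^{8n}\rceil$. Take independent variables $U_1\sim\mathcal N(0,4k^2)$, $U_2$ uniform on $[0,2\pi]$, and $W\sim\mathcal N(0,I_3)$. For distinct $\theta,\theta'\in\{1/k,\dots,1\}$,
$$\tfrac12<1-e^{-2k^2(\theta-\theta')^2}\le D(\theta,\theta')\le6 .$$
Since $\sqrt D$ satisfies the triangle inequality, an estimate with decision error below $\frac18$ identifies the true grid point. The pairwise divergences are at most $3n$. By Fano's inequality, identification under a uniform prior fails with probability at least $1-(3n+\log2)/\log k\ge\frac12$. ∎
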